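# THE INVERSE FREE KRYLOV SUBSPACE METHOD CAN MISS THE SMALLEST EIGENVALUE FROM A RANDOM START

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we examine how far the global convergence theorem of Golub and Ye for their inverse free Krylov subspace method can be strengthened. We construct symmetric definite problems $Ax=\lambda Bx$, with $B$ arbitrarily close to $I$, on which the method with any Krylov degree $m\ge2$ stops at a wrong eigenvalue after one outer iteration. A random initial vector avoids this only with probability exponentially small in the order of the matrices. For $m\ge3$, the smallest eigenvalue can be simple. If the inner iteration reaches an invariant subspace, the error of the limit is almost surely at most $1-1/\operatorname{cond}(B)$ times the initial error, and no smaller factor is valid for all $m$. We also show that, for $m\ge3$ and a double smallest eigenvalue, the vector iterates can have two $B$-orthogonal limiting directions. For $m\ge7$, this happens on one $10\times10$ problem from almost every initial vector. All results are for exact arithmetic.

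## 1 Introduction

Krylov subspace methods for large symmetric eigenvalue problems are usually started from a random vector and stopped when the residual is small. A small residual shows that some eigenvalue has been found. To know that it is the smallest one, we rely on a global convergence theorem. The restarted Lanczos algorithm converges to the smallest eigenvalue whenever the initial vector is not orthogonal to its eigenspace (Karush [7]; see [2] for later developments). A specially chosen initial vector can delay the Lanczos algorithm [15], but a random one is unlikely to do so [10].

Golub and Ye [6] extended the restarted Lanczos algorithm to the problem

$$Ax=\lambda Bx,\qquad A=A^T,\quad B=B^T>0,$$

in a way that uses only products with $A$ and $B$. They proved that their approximations $\rho_k$ converge to some eigenvalue and that the residuals tend to zero. They also pointed out that the stronger guarantee available for $B=I$ had no known counterpart for $B\ne I$. The theorems for block and accelerated versions [3, 14] likewise leave the limit unidentified, and the bounds for preconditioned gradient methods [9] give progress only towards the nearest eigenvalue below $\rho_k$. One might expect the bad initial vectors to form a null set, as they do for gradient descent with small fixed steps [11].

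We shall show that this is false for every Krylov degree $m\ge2$. In our first example, which covers $m\ge3$, the matrix $B$ is an arbitrarily small rank two perturbation of $I$ and the smallest eigenvalue is simple. The method returns the second eigenvalue, with zero residual, from all but an exponentially small fraction of the initial vectors. We then determine, for an inner iteration that reaches an invariant subspace, how large the error of the limit can be in terms of the condition number of $B$.

The theorem of Golub and Ye also describes the convergence of the residuals as convergence of the vectors in direction. We shall show that the latter can fail for a double eigenvalue, for every $m\ge3$, and that when $\rho_k$ tends to the smallest eigenvalue it can fail only in the presence of superlinear steps. We know of no earlier examples of either kind for this method.

Section 2 recalls the method. Section 3 gives the examples with a wrong limit, and Section 4 bounds the error of the limit. Section 5 gives the examples with nonconvergent vectors, Section 6 gives conditions that exclude them, and Section 7 lists what remains open.

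## 2 Basic Method and Its Search Space

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the pencil $(A,B)$, and write

$$\rho(x)=\frac{x^TAx}{x^TBx},\qquad K_m(C,x)=\operatorname{span}\{x,Cx,\dots,C^mx\}.$$

Norms are Euclidean, and $e_i$ denotes a coordinate vector.

**Algorithm 1** (Golub and Ye [6]).

> Input $m\ge1$ and $x_0\ne0$.
> For $k=0,1,2,\dots$
>  $\rho_k=\rho(x_k)$, $C_k=A-\rho_kB$, $r_k=C_kx_k$;
>  let $x_{k+1}$ minimize $\rho$ over the nonzero vectors of $K_m(C_k,x_k)$.
> End

The scaling of $x_k$ is immaterial, and the iteration is stationary once $x_k$ is an eigenvector. The sequence $\rho_k$ is nonincreasing, and we denote its limit by $\lambda_\infty$. A *random* initial vector is uniformly distributed on the unit sphere or, equivalently, standard Gaussian.

Adding a multiple of $B$ to $A$ does not change the vectors $x_k$, so $A$ can be made positive definite in all our examples. The preconditioned method of [6] with a constant factor $L$ is Algorithm 1 for $(L^{-1}AL^{-T},L^{-1}BL^{-T})$. Hence an example $(A,B)$ is also an example for the standard problem $(B^{-1/2}AB^{-1/2},I)$ with $L=B^{-1/2}$.

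We need three elementary facts. The first follows from Lagrange interpolation.

**Proposition 1** *If a symmetric matrix $C$ has at most $m+1$ distinct eigenvalues, with spectral projectors $P_i$, then $K_m(C,x)$ is spanned by the vectors $P_ix$.*

**Proposition 2** *Suppose $A$ is not a multiple of $B$. For almost every $x$, the number $\rho(x)$ is not an eigenvalue of $(A,B)$, and $x$ has a nonzero projection on every eigenspace of $A-\rho(x)B$.*

**Proof** Every level set of $\rho$ is null, which gives the first assertion. On the open set where $\rho(x)$ is not an eigenvalue, $\nabla\rho\ne0$, so the level sets are smooth hypersurfaces. Fix such a level $\rho$ and an eigenvector $u$ of $C=A-\rho B$. The hyperplane $u^\perp$ is invariant under the nonsingular matrix $C$. Hence the nonzero $x\in u^\perp$ with $x^TCx=0$ form a manifold of dimension $n-2$ or the empty set. Taking one $u$ from each eigenspace, we see that the exceptional set meets each level set in a relatively null set. It is semialgebraic, hence measurable, and Fubini's theorem applies. □

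**Lemma 1** *Suppose $K_m(C_0,x_0)$ contains an eigenvector $e$ of $(A,B)$ with eigenvalue $\nu$, and is contained in $\operatorname{span}\{e\}+S$, where $A-\nu B$ is positive definite on the subspace $S$. Then $x_1$ is a multiple of $e$ and $\lambda_\infty=\nu$.*

**Proof** For $w\in S$ we have $(\alpha e+w)^T(A-\nu B)(\alpha e+w)=w^T(A-\nu B)w$, which is positive unless $w=0$. □

By Proposition 1, even a complete inner iteration supplies only one vector from each eigenspace of $C_k$. When $B=I$, that is enough. When $B\ne I$, the eigenspaces turn with $\rho$, and the wanted eigenvector may need a different vector from a multiple eigenspace. Most of our examples use this. Pencils with a multiple eigenvalue for every value of the parameter are classical and go back to Kippenhahn [8].

## 3 Counterexamples - I

In this section, we construct pencils for which $\lambda_\infty>\lambda_1$ with overwhelming probability.

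### 3.1 A simple smallest eigenvalue

Let $n\ge5$, $0<t<1$, $\Lambda=(1-t^2)^{-1/2}$ and $0<\mu<\Lambda$. Define

$$A=-(e_1e_2^T+e_2e_1^T)-\mu e_4e_4^T,\qquad B=I+t(e_1e_3^T+e_3e_1^T).\tag{1}$$

With $g=e_2+t\rho e_3$ and $s=\|g\|=(1+t^2\rho^2)^{1/2}$, we have

$$A-\rho B=-\rho I-(e_1g^T+ge_1^T)-\mu e_4e_4^T.\tag{2}$$

This matrix has the eigenvalues $-\rho\pm s$, $-\rho-\mu$ and $-\rho$, the last with multiplicity $n-3$. Therefore the pencil has the eigenvalues

$$\lambda_1=-\Lambda,\qquad\lambda_2=-\mu,\qquad\lambda_3=\dots=\lambda_{n-1}=0,\qquad\lambda_n=\Lambda.$$

An eigenvector for $\lambda_1$ is $x_*=e_1+\Lambda^{-1}e_2-te_3$, and one for $\lambda_2$ is $e_4$. For a unit initial vector $x_0=(\xi_1,\dots,\xi_n)^T$, put $\tau=(\xi_5^2+\dots+\xi_n^2)^{1/2}$, and evaluate $g$ and $s$ at $\rho=\rho_0$.

**Lemma 2** *Let $m\ge3$, $\xi_4\ne0$, $s\ne\mu$ and*

$$\frac{t^2(\mu+\rho_0)^2\tau^2}{s^2}>1-\frac{\mu^2}{\Lambda^2}.\tag{3}$$

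*Then $x_1$ is a multiple of $e_4$.*

**Proof** Since $s\ne\mu$, the eigenvalue $-\rho_0-\mu$ of $C_0$ is simple. Proposition 1 then gives $e_4\in K_m(C_0,x_0)$. Let

$$U=\operatorname{span}\{g,\ x_0-\xi_1e_1-\xi_4e_4\}.$$

By (2), $\operatorname{span}\{e_1,e_4\}\oplus U$ is invariant under $C_0$. It contains $x_0$, and hence the Krylov subspace. By Lemma 1, it suffices to show that $A+\mu B$ is positive definite on $\operatorname{span}\{e_1\}\oplus U$.

Put $h=e_2-t\mu e_3$. For $w\in U$,

$$(\alpha e_1+w)^T(A+\mu B)(\alpha e_1+w)=\mu(\alpha^2+\|w\|^2)-2\alpha h^Tw.$$

This form is positive definite if the projection of $h$ on $U$ has norm less than $\mu$, that is, if

$$\operatorname{dist}(h,U)^2>1+t^2\mu^2-\mu^2=1-\mu^2/\Lambda^2.\tag{4}$$

As $h=g-t(\mu+\rho_0)e_3$, we have $\operatorname{dist}(h,U)=t|\mu+\rho_0|\operatorname{dist}(e_3,U)$. By (3), $\tau>0$. The vector

$$f=e_3-t\rho_0e_2-\frac{\xi_3-t\rho_0\xi_2}{\tau^2}\sum_{i\ge5}\xi_ie_i$$

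is orthogonal to $U$ and satisfies $f^Te_3=1$ and $\|f\|^2\le s^2+s^2(1-\tau^2)/\tau^2=s^2/\tau^2$. Thus $\operatorname{dist}(e_3,U)\ge\tau/s$, and (3) implies (4). □

We can now state the main result.

**Theorem 1** *Apply Algorithm 1 with any $m\ge3$ to the pencil (1).*

*(a) Let $t\le1/2$ and $\mu=(1-t^2/2)^{-1/2}$. Every unit vector $x_0$ with $\xi_4\ne0$ and $\xi_1^2+\dots+\xi_4^2\le1/6$ gives $r_1=0$ and $\lambda_\infty=\lambda_2$. For a random initial vector,*

$$\Pr(\lambda_\infty=\lambda_1)\le\frac{n+8}{12}\left(\frac56\right)^{(n-4)/2}.\tag{5}$$

*(b) Fix $n\ge5$ and $0<t<1$. Every unit vector $x_0$ with $\xi_4\ne0$ and $\tau>0$ gives $r_1=0$ and $\lambda_\infty=\lambda_2$ for all $\mu<\Lambda$ sufficiently close to $\Lambda$.*

**Proof** (a) We have $|x_0^TAx_0|\le\mu/6$ and $x_0^TBx_0\ge11/12$, so $|\rho_0|\le2\mu/11$. Hence $s^2<1+t^2\mu^2/2=\mu^2$. Since $t^2\mu^2\le2/7$, we also have $s^2<1.01$. The left side of (3) is therefore at least

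$$t^2\mu^2\cdot\frac{81}{121}\cdot\frac56\cdot\frac1{1.01}>0.55\,t^2\mu^2,$$

while the right side equals $t^2\mu^2/2$. So Lemma 2 applies. For a random unit vector, $\xi_1^2+\dots+\xi_4^2$ has the beta distribution with parameters $2$ and $b=(n-4)/2$. It exceeds $a$ with probability $(1+ba)(1-a)^b$, and $a=1/6$ gives (5).

(b) As $\mu\to\Lambda$, $\rho_0$ tends to the Rayleigh quotient $\bar\rho$ of $x_0$ for the pencil with $\mu=\Lambda$. The eigenvectors of that pencil for $\pm\Lambda$ vanish beyond the fourth entry, so $|\bar\rho|<\Lambda$. Then $s\to(1+t^2\bar\rho^2)^{1/2}<\Lambda$. The left side of (3) has a positive limit and the right side tends to zero, so Lemma 2 applies again. □

The bound (5) does not depend on $t=\|B-I\|$. For fixed $t$, its exponential order cannot be improved, because the set $\rho(x)<\lambda_2$ contains a spherical cap whose radius does not depend on $n$. By part (b), already for $n=5$ the probability of failure tends to one as $\mu\to\Lambda$, for any fixed distribution of $x_0$ with a density. Since $x_*$ does not depend on $\mu$, that distribution may be concentrated arbitrarily close to the direction of $x_*$.

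**Example 1:** Take $t=1/2$ in part (a). Then $\operatorname{cond}(B)=3$, $\lambda_1\approx-1.155$ and $\lambda_2\approx-1.069$. For $n=200$, a random initial vector leads to $\lambda_1$ with probability below $4\times10^{-7}$. For $n\ge24$, *every* vector with entries $\pm1$ leads to $\lambda_2$. Yet each of them has a nonzero component along the wanted eigenvector, since $x_0^TBx_*=\pm\Lambda^{-2}\pm\Lambda^{-1}$.

Adding the previous iterate to the search space, as in [12], does not help here, because the failure is complete after the first step.

### 3.2 A general construction

The next construction covers $m=2$ as well.

**Theorem 2** *Let $(A_0,B_0)$ be a symmetric pencil of order $d$ with $B_0>0$, and put $\rho_*=\operatorname{tr}A_0/\operatorname{tr}B_0$. Suppose $A_0-\rho_*B_0$ has $d$ distinct eigenvalues, with unit eigenvectors $u_1,\dots,u_d$. Choose $\nu$ such that $\nu-\rho_*$ is not one of these eigenvalues and*

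$$u_i^T(A_0-\nu B_0)u_i>0,\qquad i=1,\dots,d.\tag{6}$$

*With $N$ copies of $A_0$ and $B_0$, form*

$$A=\operatorname{diag}(A_0,\dots,A_0,\nu),\qquad B=\operatorname{diag}(B_0,\dots,B_0,1).$$

*For each $\epsilon>0$ there are $c_1,c_2>0$, independent of $N$, such that a random $x_0$ has the following properties with probability at least $1-c_1e^{-c_2N}$. We have $|\rho_0-\rho_*|\le\epsilon$, and for every $m\ge d$ the space $K_m(C_0,x_0)$ has dimension $d+1$, the vector $x_1$ is a multiple of $e_n$, and $\lambda_\infty=\nu$.*

**Proof** Write a Gaussian $x_0$ as $(X,\xi)$, where the columns of the $d\times N$ matrix $X$ are the blocks of $x_0$. Put $G=XX^T/N$. For fixed $\eta>0$, the event

$$\|G-I\|\le\eta,\qquad0<\xi^2\le\eta N$$

has probability at least $1-c_1e^{-c_2N}$, by Bernstein's inequality for the entries of $G$ and the Gaussian tail bound for $\xi$. On this event,

$$\rho_0=\frac{\operatorname{tr}(A_0G)+\nu\xi^2/N}{\operatorname{tr}(B_0G)+\xi^2/N}=\rho_*+O(\eta),$$

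uniformly in $N$. For small $\eta$, the matrix $A_0-\rho_0B_0$ therefore has distinct eigenvalues, all different from $\nu-\rho_0$, and unit eigenvectors $\tilde u_i=u_i+O(\eta)$. By Proposition 1, the Krylov subspace is spanned by $e_n$ and the $d$ vectors $(\tilde u_i\tilde u_i^TX/\sqrt N,\,0)$. On these $d$ vectors, the form $A-\nu B$ has the matrix with entries

$$\bigl(\tilde u_i^T(A_0-\nu B_0)\tilde u_j\bigr)\bigl(\tilde u_i^TG\tilde u_j\bigr)=\delta_{ij}\,u_i^T(A_0-\nu B_0)u_i+O(\eta).$$

By (6), it is positive definite for small $\eta$. In particular, the $d$ vectors are independent, and Lemma 1 completes the proof. □

If no $u_i$ is an eigenvector for the smallest eigenvalue of $(A_0,B_0)$, then (6) allows us to choose $\nu$ above that eigenvalue.

**Example 2:** Let $d\ge2$ and $0<t<1$. Take $A_0=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1<\dots<a_d$ and $\sum a_i=0$, and take $B_0=I+t(e_1e_2^T+e_2e_1^T)$. Then $\rho_*=0$ and $u_i=e_i$. Since $(A_0-a_1B_0)e_1=-a_1te_2\ne0$, the smallest eigenvalue $\lambda_1$ of $(A_0,B_0)$ is less than $a_1$, and any $\nu\in(\lambda_1,a_1)$ is allowed. For $d=2$, the method with any $m\ge2$ returns the median eigenvalue of $(A,B)$ with overwhelming probability.

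Exact multiplicities are not needed for the method to stop at a wrong answer under a residual test such as the one used in [6].

**Corollary 1** *Let $m\ge2$, let $(A,B)$ be the pencil of Example 2 with $d=m$, and let $\mathrm{tol}>0$. There is a neighborhood of $(A,B)$ such that, for every symmetric pencil in it, the iterates normalized to unit length satisfy*

$$\|r_1\|<\mathrm{tol}\,\|r_0\|\qquad\text{and}\qquad|\rho_1-\nu|<\mathrm{tol}$$

*with probability at least $1-2c_1e^{-c_2N}$.*

**Proof** Fix $x_0$ in the event of Theorem 2. The Krylov subspace has full dimension $m+1$, the minimizing direction is unique, and $r_0\ne0$. Thus $\rho_1$ and $\|r_1\|/\|r_0\|$ are continuous functions of the pencil at $(A,B)$, where they equal $\nu$ and $0$. Now apply Fatou's lemma along any sequence of pencils tending to $(A,B)$. □

The corollary concerns the stopping test only. It does not identify the limit for a perturbed pencil if the iteration is continued.

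## 4 Error Analysis

We now ask how far from $\lambda_1$ the limit can be. Part (a) below is the gain obtained from the lowest eigenvector of $C_0$ alone. That step is the one of Morgan and Scott [13], and the estimate is essentially Lemma 1 of [6]. Part (b) shows that the Rayleigh–Ritz projection and all later outer iterations together guarantee no better factor that is valid for all $m$.

**Theorem 3** *Consider pencils with $\operatorname{cond}(B)=\kappa$ such that $A-\rho B$ has at most $m+1$ distinct eigenvalues for every $\rho$. The latter condition always holds if $m\ge n-1$.*

*(a) For each such pencil and almost every $x_0$,*

$$\lambda_\infty-\lambda_1\le\rho_1-\lambda_1\le\Bigl(1-\frac1\kappa\Bigr)(\rho_0-\lambda_1).$$

*(b) Let $\kappa>1$, $m\ge3$ and $\epsilon>0$. There are such pencils of arbitrarily large order $n$ for which a random $x_0$ gives*

$$\lambda_\infty-\lambda_1\ge\Bigl(1-\frac1{\kappa_m}-\epsilon\Bigr)(\rho_0-\lambda_1),\qquad\kappa_m=\kappa-\frac{\kappa-1}{m-1},$$

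*except with probability exponentially small in $n$.*

**Proof** (a) We may assume that $A$ is not a multiple of $B$. Let $b$ be the smallest eigenvalue of $B$ and $\sigma$ that of $C_0$. Testing $C_0$ with a unit eigenvector for $\lambda_1$ gives $\sigma\le-b(\rho_0-\lambda_1)$. By Propositions 1 and 2, for almost every $x_0$ the Krylov subspace contains a unit vector $u$ with $C_0u=\sigma u$. Hence

$$\rho_1\le\rho_0+\frac{\sigma}{u^TBu}\le\rho_0-\frac{\rho_0-\lambda_1}{\kappa}.$$

(b) Let $q=m-1$ and $\mathbf 1=(1,\dots,1)^T\in\mathbb R^q$. Choose distinct $a_1,\dots,a_q\in[1,1+\eta]$, and put

$$A_0=\operatorname{diag}\Bigl(-a_1,\dots,-a_q,\sum_ia_i\Bigr),\qquad B_0=\operatorname{diag}\Bigl(\kappa I_q-\frac{\kappa-1}{q}\mathbf 1\mathbf 1^T,\ 1\Bigr).$$

The eigenvalues of $B_0$ are $1$ and $\kappa$, and its first $q$ diagonal entries equal $\kappa_m>1$. We have $\rho_*=0$ and $u_i=e_i$. Let $\nu=-(1+2\eta)/\kappa_m$, with $\eta>0$ so small that $\nu>-1$. The hypotheses of Theorem 2 then hold with $d=m$, and the resulting pencil is of the required kind. Testing with $(\mathbf 1,0)$ in one block gives $\lambda_1\le-1$. Except with exponentially small probability, we have $|\rho_0|\le\eta$ and $\lambda_\infty=\nu$, so

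$$\frac{\rho_0-\lambda_\infty}{\rho_0-\lambda_1}\le\frac{\eta+(1+2\eta)/\kappa_m}{1-\eta}.$$

The right side is less than $1/\kappa_m+\epsilon$ for small $\eta$. □

## 5 Counterexamples - II

Theorem 1 of [6] proves that $\|(A-\lambda_\infty B)x_k\|\to0$ for normalized $x_k$, and describes this as convergence in direction to an eigenvector. The two statements agree when $\lambda_\infty$ is simple. In this section, we show that they differ for a double eigenvalue.

Forsythe [5] studied the alternation of *normalized residuals* between two directions in restarted conjugate gradients; see [4] for recent work. Our examples contain an alternation of that kind, but it is passed on to the approximate eigenvectors themselves.

Throughout this section, vectors are divided into blocks in $\mathbb R^2$. The first block is $u$, and we put

$$v=Du,\qquad D=\operatorname{diag}(d_1,d_2)=\operatorname{diag}(1,1+t).$$

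We write $J$ for the rotation of $\mathbb R^2$ by a right angle. In both examples, $B\to I$ as $t\to0$.

### 5.1 Alternation from almost every initial vector

Let $0<t<1/3$. For $x=(u,y_1,z_1,y_2,z_2)\in\mathbb R^{10}$, define $A$ and $B$ by

$$\begin{aligned}x^TAx&=\sum_{i=1}^2i\bigl(\|y_i-v\|^2+\|z_i\|^2\bigr),\\x^TBx&=\|v\|^2+\sum_{i=1}^2\bigl(\|y_i\|^2+\|z_i\|^2+2it\,v^Tz_i\bigr).\end{aligned}\tag{7}$$

Then $B>0$ because $t\sqrt5<1$. The smallest eigenvalue is $0$ and is double. Its eigenvectors are $x(v)=(D^{-1}v,v,0,v,0)$, and $x(v)^TBx(v')=3v^Tv'$. Moreover,

$$x^T(A-\rho B)x=(3-\rho)\|v\|^2+\sum_{i=1}^2\Bigl[(i-\rho)\bigl(\|y_i\|^2+\|z_i\|^2\bigr)-2i\,v^T(y_i+t\rho z_i)\Bigr].\tag{8}$$

**Lemma 3** *If $\rho$ is not an eigenvalue of (7), then $A-\rho B$ has eight distinct eigenvalues. For $i=1,2$, the eigenvalue $i-\rho$ is double, and its eigenvectors have $y_i=-t\rho z_i$ and all other blocks zero. Each remaining eigenvalue $\sigma$ is simple and, for $j=1$ or $j=2$, has an eigenvector with*

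$$v=e_j,\qquad y_i=\frac{i\,e_j}{i-\rho-\sigma},\qquad z_i=t\rho y_i.\tag{9}$$

**Proof** The eigenvectors for $i-\rho$ can be read from (8). Their orthogonal complement is given by $z_i=t\rho y_i$, $i=1,2$. On it, $A-\rho B$ splits according to the coordinate $j$ into two $3\times3$ arrowhead matrices. They have corner entry $(3-\rho)d_j^2$, remaining diagonal entries $i-\rho$, and border entries $-id_j(1+t^2\rho^2)^{1/2}\ne0$. Each has three simple eigenvalues different from $1-\rho$ and $2-\rho$, namely the roots of

$$3-\rho-(1+t^2\rho^2)\sum_{i=1}^2\frac{i^2}{i-\rho-\sigma}=\frac{\sigma}{d_j^2}.$$

A root common to $j=1$ and $j=2$ would be $\sigma=0$, which is excluded. The rows for $y_i$ and $z_i$ in the eigenvalue equation give (9). □

Call $x$ *regular* if $\rho=\rho(x)$ is not an eigenvalue of (7) and $x$ has nonzero projections on all eight eigenspaces of $A-\rho B$. Its projection on the eigenspace for $i-\rho$ is determined by

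$$q_i(x)=z_i-t\rho(x)y_i.$$

By Proposition 1, if $x$ is regular and $m\ge7$, then $K_m(A-\rho B,x)$ equals

$$K(\rho;w_1,w_2)=\{x':\ w_i^T(z_i'-t\rho y_i')=0,\ i=1,2\},\tag{10}$$

where $w_i$ is a unit vector orthogonal to $q_i(x)$. The minimization over this space can be done explicitly in terms of

$$W(\theta)=\sum_{i=1}^2\frac{i^2}{i-\theta}\,w_iw_i^T.$$

**Lemma 4** *Let $\rho>0$, and let the unit vectors $w_1,w_2$ be neither parallel nor orthogonal. Let $\theta$ be the minimum of the Rayleigh quotient on (10). Then the minimizer $x$ is unique up to scaling, and the following hold.*

1. *We have $0<\theta<1$ and $3\theta\le4t^2(\rho-\theta)^2$, and $\theta$ is not an eigenvalue of (7).*
2. *The block $v$ of $x$ is an eigenvector for the smaller of the two distinct eigenvalues of $W(\theta)$.*
3. *For $i=1,2$, the vector $q_i(x)$ is a nonzero multiple of $w_i$.*
4. *The vector $x$ is regular if $e_j^TW(\theta+\sigma)v\ne0$ for each of the six simple eigenvalues $\sigma$ of $A-\theta B$, with $j$ as in (9).*

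**Proof** A vector with $v\ne0$, $y_1=2v$, $z_1=t\rho y_1$ and $y_2=z_2=0$ belongs to (10) and makes the form $A-B$ negative. So $0\le\theta<1$. For fixed $v$, the form $A-\theta B$ is then strictly convex in the other blocks. Its minimizer on (10) satisfies the Lagrange equations

$$(i-\theta)y_i-iv=-t\rho\alpha_iw_i,\qquad(i-\theta)z_i-it\theta v=\alpha_iw_i,\tag{11}$$

and the constraints give

$$\alpha_i=\frac{it(\rho-\theta)}{1+t^2\rho^2}\,w_i^Tv.\tag{12}$$

The minimum value for fixed $v$ is

$$(3-\theta)\|v\|^2-\sum_ii\,v^T(y_i+t\theta z_i)=v^T\bigl(\beta W(\theta)-h(\theta)I\bigr)v,$$

where

$$\beta=\frac{t^2(\rho-\theta)^2}{1+t^2\rho^2},\qquad h(\theta)=\theta-3+(1+t^2\theta^2)\sum_{i=1}^2\frac{i^2}{i-\theta}.$$

By the definition of $\theta$, the matrix $\beta W(\theta)-h(\theta)I$ is positive semidefinite and singular. Hence $h(\theta)=\beta\omega$, where $\omega$ is the smallest eigenvalue of $W(\theta)$. We have $\omega>0$ because $w_1,w_2$ are independent, and $\omega\le4$ by testing with $Jw_1$.

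Since $h(0)=0$ and $\rho>0$, the equation $h(\theta)=\beta\omega$ excludes $\theta=0$. From $i^2/(i-\theta)\ge i+\theta$ we get $h(\theta)\ge3\theta>0$. Thus $\beta>0$ and $3\theta\le4\beta$. Eliminating $y_i,z_i$ without the constraints gives the nonsingular Schur complement $-h(\theta)I$, so $\theta$ is not an eigenvalue. This proves 1.

Since $w_1,w_2$ are neither parallel nor orthogonal, $(Jw_i)^TW(\theta)w_i\ne0$ for $i=1,2$. So $W(\theta)$ is not a multiple of $I$, which proves uniqueness and 2. It also follows that $Jw_i$ is not an eigenvector of $W(\theta)$. Hence $w_i^Tv\ne0$ and $\alpha_i\ne0$. Now 3 follows from (11), which gives

$$(i-\theta)(z_i-t\theta y_i)=\alpha_i(1+t^2\rho\theta)w_i.$$

Finally, the residual $(A-\theta B)x$ has first block zero, because $u$ is unconstrained in (10). Its other blocks are the right sides of (11). Let $f$ be the eigenvector (9) of $A-\theta B$, with $\theta$ in place of $\rho$. By (12),

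$$\sigma f^Tx=f^T(A-\theta B)x=\sum_i\frac{it(\theta-\rho)\alpha_i}{i-\theta-\sigma}\,e_j^Tw_i=-\beta\,e_j^TW(\theta+\sigma)v.$$

Together with 1 and 3, this proves 4. □

**Theorem 4** *Apply Algorithm 1 with any $m\ge7$ to the pencil (7). For almost every $x_0$, we have $0<\rho_{k+1}\le\frac43t^2\rho_k^2$ for all $k$, and $\rho_k\to\lambda_1=0$. The even iterates and the odd iterates converge in direction to two $B$-orthogonal eigenvectors.*

**Proof** Let $\Omega$ be the set of $x_0$ for which $\rho_0>0$ and $q_1(x_0),q_2(x_0)$ are independent and not orthogonal. Their determinant and inner product are rational functions of $x_0$ that do not vanish identically, as one sees by taking $y_1=y_2=0$. So $\Omega$ has full measure.

For $x_0\in\Omega$, choose unit vectors $w_i\perp q_i(x_0)$. Put $\hat x_0=x_0$, and let $\hat x_{k+1}$ be the minimizer on

$$K\bigl(\rho(\hat x_k);J^kw_1,J^kw_2\bigr).$$

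Lemma 4 applies at every step. By its part 3 and (10), this sequence is the one generated by Algorithm 1, provided that every $\hat x_k$ is regular. For $k=0$, regularity holds almost everywhere by Proposition 2.

Let $Z\subset\Omega$ be the set on which some $\hat x_k$ with $k\ge1$ is not regular. It is a countable union of semialgebraic sets. Let $R_\psi$ be the linear map of $\mathbb R^{10}$ that rotates $v,y_1,z_1,y_2,z_2$ simultaneously by the angle $\psi$. It has determinant one and preserves both forms (7). Replacing $x_0$ by $R_\psi x_0$ therefore replaces each $\hat x_k$ by $R_\psi\hat x_k$. In part 4 of Lemma 4, the numbers $\theta,\sigma,j$ are unchanged, while the vector $W(\theta+\sigma)v$ is rotated by $\psi$. This vector is nonzero, because $w_1,w_2$ are independent and so $W(\theta+\sigma)$ is nonsingular. Hence, for each $x_0\in\Omega$, only countably many $\psi$ give $R_\psi x_0\in Z$. Integrating over $x_0$ and $\psi$ shows that $Z$ is null.

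Thus, for almost every $x_0$, we have $x_k=\hat x_k$ for all $k$. Part 1 of Lemma 4 and $\rho_{k+1}\le\rho_k$ give the stated bound, and $\rho_1<1$ gives $\rho_k\to0$. Scale $x_k$ so that its block $v_k$ has norm one. By part 2, $J^{-k}v_{k+1}$ is the lowest eigenvector of $W(\rho_{k+1})$, where $W$ is formed with the initial $w_1,w_2$. Up to sign, it converges to the lowest eigenvector $a$ of $W(0)$, whose eigenvalues are also distinct. By (11) and (12), $x_k-x(v_k)\to0$. So the odd iterates converge in direction to $x(a)$ and the even ones to $x(Ja)$, and $x(a)^TBx(Ja)=0$. □

### 5.2 Alternation for every $m\ge3$

The same behavior occurs on an open set for smaller $m$, and it does not require the inner iteration to reach an invariant subspace. Let $m\ge3$ and $0<t<m^{-1/2}$. For $x=(u,z_1,\dots,z_{m-1})\in\mathbb R^{2m}$, define

$$x^TAx=\sum_{i=1}^{m-1}i\|z_i\|^2,\qquad x^TBx=\|v\|^2+\sum_{i=1}^{m-1}\bigl(\|z_i\|^2+2t\,v^Tz_i\bigr).\tag{13}$$

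Again $B>0$ and $\lambda_1=0$ is double.

**Theorem 5** *For Algorithm 1 with degree $m$ on the pencil (13), there is a nonempty open set of initial vectors for which $\rho_k\to0$ quadratically, while the even and the odd iterates converge in direction to two $B$-orthogonal eigenvectors.*

**Proof** Call a tuple $w=(w_1,\dots,w_{m-1})$ of unit vectors *admissible* if the matrix $W=\sum_iw_iw_i^T/i$ has distinct positive eigenvalues, and its lowest unit eigenvector $a$ has two nonzero entries and satisfies $w_i^Ta\ne0$ for all $i$. This is an open condition, preserved by sign changes and by $w\mapsto Jw$. To obtain an admissible tuple, take $w_2=\dots=w_{m-1}$ at $45^\circ$ to $w_1$, argue as in Lemma 4, and rotate the tuple so that $a$ has nonzero entries. Fix a closed ball of admissible tuples, and let $\mathcal N$ be the compact union of its images under $J$ and sign changes.

Consider a vector $x$ such that, for some $w\in\mathcal N$ and a fixed $c>0$,

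$$\|v\|=1,\qquad|e_j^Tv|\ge c,\qquad z_i\perp w_i,\qquad\|z_i\|\ge c\max_l\|z_l\|>0\tag{14}$$

for all $i$ and $j$. Let $\rho=\rho(x)$ be small. Then each $\|z_i\|$ is of exact order $\rho^{1/2}$. The estimates below are uniform under (14).

The matrix $C=A-\rho B$ splits into two arrowhead matrices, $j=1,2$, with corner entry $-\rho d_j^2$, remaining diagonal entries $i-\rho$, and border entries $-\rho td_j$. Its eigenvalues are

$$\sigma_{0j}=-\rho d_j^2+O(\rho^2),\qquad\sigma_{ij}=i-\rho+O(\rho^2).$$

An eigenvector $f_{0j}$ for $\sigma_{0j}$ has $v=e_j$ and $z_i=\rho te_j/i+O(\rho^2)$. One for $\sigma_{ij}$ is $f_{ij}=E_ie_j+O(\rho)$, where $E_i$ inserts a vector in the block $z_i$. The coefficients of $x$ along these eigenvectors are $e_j^Tv+O(\rho)$ and $e_j^Tz_i+O(\rho)$ respectively.

We apply to $x$ the Lagrange polynomials in $C$ for the $m+1$ nodes $\sigma_{01},\sigma_{02},\sigma_{11},\dots,\sigma_{m-1,1}$. The first two polynomials have coefficients $O(\rho^{-1})$, and the others have coefficients $O(1)$. Since $\sigma_{i2}-\sigma_{i1}=O(\rho^2)$, we obtain after scaling a basis of $K_m(C,x)$ of the form

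$$g_j=f_{0j}+O(\rho^{3/2}),\qquad l_i=E_iJw_i+O(\rho^{1/2}).$$

The vector $x'=\sum_j\alpha_jg_j+\rho\sum_i\gamma_il_i$ has blocks $v'=\alpha$ and $z_i'=\rho(t\alpha/i+\gamma_iJw_i)$, up to errors $O(\rho^{3/2})\|(\alpha,\gamma)\|$. Hence, up to quadratic forms in $(\alpha,\gamma)$ of norm $O(\rho^{1/2})$,

$$\rho^{-2}x'^TAx'=t^2\alpha^TW\alpha+\sum_ii\Bigl(\gamma_i+\frac ti\,\alpha^TJw_i\Bigr)^2,\qquad x'^TBx'=\|\alpha\|^2.$$

The first form on the right is positive definite, and the largest eigenvalue of the second relative to the first is simple. Both facts hold uniformly on $\mathcal N$. By perturbation of a simple eigenvector, the next iterate, scaled so that $\|v'\|=1$ and with a suitable sign, satisfies

$$v'=a+O(\rho^{1/2}),\qquad z_i'=\rho\Bigl(\frac ti(w_i^Ta)w_i+O(\rho^{1/2})\Bigr).\tag{15}$$

The leading terms in (15) depend only on $w\in\mathcal N$. We can therefore choose $c<1/2$, depending only on $\mathcal N$, so that for all small $\rho$ the new iterate satisfies the relations (14) with a tuple $w'=Jw+O(\rho^{1/2})$. Also $\rho(x')=O(\rho^2)$.

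Now start from (14) with $w$ in the concentric ball of half the radius and with $\rho_0$ sufficiently small. These vectors and their multiples contain an open set. By induction, $\rho_{k+1}=O(\rho_k^2)$ and $\rho_{k+1}\le\rho_k/2$, and the tuples $J^{-k}w^{(k)}$ move a total distance $O(\rho_0^{1/2})$. So they remain in the ball and converge. By (15), $J^{-k}v_{k+1}$ converges up to sign, and the other blocks tend to zero. On the eigenspace, the $B$-inner product is $v^Tv'$, so the two limits are $B$-orthogonal. □

## 6 Convergence Analysis

In both examples of Section 5, $\rho_k$ converges quadratically. We now show that superlinear steps are necessary for such behavior. The case $m=1$ is in line with the general theory of descent methods for analytic functions [1].

**Theorem 6** *Suppose that $\rho_k>\lambda_1$ for all $k$ and $\rho_k\to\lambda_1$, where $\lambda_1$ may have any multiplicity. If $m=1$, or if*

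$$\liminf_{k\to\infty}\frac{\rho_{k+1}-\lambda_1}{\rho_k-\lambda_1}>0,$$

*then $x_k$ converges in direction to an eigenvector.*

**Proof** Shift so that $\lambda_1=0$ and $A\ge0$, and let $\|x_k\|=1$. Let $y_k$ be the orthogonal projection of $x_k$ on the range of $A$. Then $\|y_k\|$ is of exact order $\rho_k^{1/2}$, and $r_k=Ay_k+O(\rho_k)$. For a fixed polynomial $p$ of degree at most $m$ with $p(0)=1$,

$$p(C_k)x_k=(x_k-y_k)+p(A)y_k+O(\rho_k).$$

Using this as a trial vector gives

$$\frac{\rho_{k+1}}{\rho_k}\le\frac{y_k^TAp(A)^2y_k}{y_k^TAy_k}+o(1).\tag{16}$$

The choice $p(\sigma)=1-\sigma/\|A\|$ shows that $\rho_k$ decreases at least geometrically. Hence $\sum\rho_k^{1/2}<\infty$.

Write $x_{k+1}=p_k(C_k)x_k$ with $\deg p_k\le m$. We claim that the coefficient norms $\|p_k\|$ are bounded. If not, pass to a subsequence along which

$$\|p_k\|\to\infty,\qquad p_k/\|p_k\|\to q\ne0,\qquad y_k/\|y_k\|\to y.$$

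Dividing $\|p_k(C_k)x_k\|=1$ by $\|p_k\|$ gives $q(0)=0$. Dividing

$$p_k(C_k)r_k=C_kx_{k+1}=r_{k+1}+(\rho_{k+1}-\rho_k)Bx_{k+1}=O(\rho_k^{1/2})$$

by $\|p_k\|\|y_k\|$ gives $q(A)Ay=0$. So the unit vector $y$ is a combination of eigenvectors of $A$ whose eigenvalues are positive roots of $q$. There are at most $m-1$ such roots, which is impossible if $m=1$. If $m>1$, there is a polynomial $p$ of degree less than $m$ with $p(0)=1$ and $p(A)y=0$. Then (16) gives $\rho_{k+1}/\rho_k\to0$ along the subsequence, contrary to the hypothesis.

The claim gives $x_{k+1}=p_k(0)x_k+O(\|r_k\|)$. The angles between the lines spanned by consecutive iterates are therefore $O(\rho_k^{1/2})$ and summable. So the lines converge, and their limit lies in the null space of $A$. □

## 7 Concluding Remarks

The guarantee that a random start leads to the smallest eigenvalue does not pass from the restarted Lanczos algorithm to the inverse free method, for any $m\ge2$ and however close $B$ is to $I$. Neither a longer inner iteration nor a tighter residual tolerance prevents the failure in Theorem 1. A guarantee for $B\ne I$ therefore needs a further hypothesis, such as $\rho_0<\lambda_2$, or a change in the algorithm.

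Our examples with an exactly wrong limit have multiple eigenvalues, and they say nothing about $m=1$. We have not determined whether the bound in Theorem 3(a) holds for $\lambda_\infty$ when the inner iteration stops short of an invariant subspace, or whether the vectors can fail to converge when $m=2$.
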